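# On the exact rate of convergence of one-point exchange algorithms for minimax approximation

Claude

*Autonomous unpublished manuscript*

A minimax approximation to $f(x)$ from a family with $n$ parameters may be found by maximizing the levelled error $\eta$ over references of $n+1$ points. Curtis and Powell (1966) inferred from the second derivatives of $\eta$ that moving the points one at a time gives quadratic convergence. We find the rate of this method when $f$ is merely continuous. Let $G_k$ be the amount by which $\eta$ falls short of the minimax error after $k$ exact moves. For a twice continuously differentiable Haar system on an interval, with $n\ge2$ and any start having $\eta>0$, either the method terminates or $\sum G_{k+n}/G_k<\infty$, whence $G_k^{n/k}=o(1/k)$. If the optimal error curve falls away from its extremal set at least like the $p$th power of the distance, $p>1$, then $G_{k+n}=O(G_k^{p/(p-1)})$. For non-degenerate extrema the order per sweep is therefore at least $2^{1+1/n}$. Both estimates are best possible for polynomial approximation with $n\ge3$. We give corresponding results for the classical one-point exchange, and local upper bounds for smooth non-linear families in any number of variables under the non-singularity conditions of Curtis and Powell.

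## 1. Introduction

The main theorem of Curtis and Powell (1966) says that the mixed second derivatives of the levelled error vanish at an optimal reference. Its corollary is that cyclic adjustment of the points converges quadratically. We sharpen that rate and extend the analysis to functions having no derivatives and arbitrary sets of extremal points.

Sections 2 to 4 fix the notation, the algorithms and the hypotheses. Section 5 contains the results, the chief being Theorem 4 and the matching lower bounds of Theorem 5. Section 6 compares them with earlier work.

## 2. Notation

Let $f$ be continuous on a compact set $S\subset\mathbb R^d$; the usual case is $d=1$. The approximating functions are $\phi(x,\lambda)$, where $\lambda\in\mathbb R^n$ and $n\ge2$. We write
$$e(x,\lambda)=f(x)-\phi(x,\lambda),\qquad h(\lambda)=\max_{x\in S}|e(x,\lambda)|.$$
A best approximation has parameters $\lambda^*$ and error $h^*>0$. Its extremal set is
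$$E=\{x\in S:|e(x,\lambda^*)|=h^*\}.$$

It is convenient to attach signs to points. For $P=(x,s)$, $s=\pm1$, put $e(P,\lambda)=s\,e(x,\lambda)$. The *deficit* of $P$ is
$$g(P)=h^*-e(P,\lambda^*)\ge0 .$$
By compactness, $\operatorname{dist}(x,E)\to0$ as $g(P)\to0$.

A *reference* is a list $X=(P_0,\dots,P_n)$ of signed points $P_i=(x_i,s_i)$, restricted as in Section 4. The equations
$$e(P_i,\mu)=\eta,\qquad i=0,\dots,n, \tag{1}$$
define $\mu(X)$ and $\eta(X)$, and we put $G(X)=h^*-\eta(X)$. A signed point is *admissible for position* $j$ if substituting it for $P_j$ gives a reference. This property depends only on the other $n$ points of $X$.

## 3. The one-point exchange algorithms

Each algorithm starts from a reference $X_0$. At step $k=1,2,\dots$ it brings in one signed point $Y_k$ to form $X_k$. We abbreviate $\mu(X_k)$, $\eta(X_k)$, $G(X_k)$ and $g(Y_k)$ to $\mu_k$, $\eta_k$, $G_k$ and $\gamma_k$.

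*Algorithm A* is the method considered by Curtis and Powell. Step $k$ treats position $j(k)=k\bmod(n+1)$, and $Y_k$ is a point admissible for that position which maximizes $\eta$.

*Algorithm B* is the classical one-point exchange (Stiefel, 1959; Powell, 1981), which we use only for Haar systems. It chooses $Y_k$ with $e(Y_k,\mu_{k-1})=h(\mu_{k-1})$ and places it in the one position for which it is admissible.

The maximizations are exact, and ties may be broken in any way. A run *terminates* if some $G_k$ is zero. Theorem 1 shows that then $\mu_k=\lambda^*$.

## 4. Assumptions used in the proofs

Nothing beyond continuity is required of $f$. The approximating family must fall under one of two cases.

**Case H (Haar systems).** Here $S=[a,b]$ and $\phi=\sum\lambda_i\phi_i(x)$, where the $\phi_i\in C^2[a,b]$ satisfy the Haar condition. A reference has distinct abscissae, and its signs alternate when the abscissae are sorted. The start is any reference with $\eta(X_0)>0$. By the alternation theorem there is a reference $Z$ whose deficits all vanish.

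We shall use two elementary facts about alternation. Order the abscissae cyclically, the largest being followed by the smallest.

* A point admissible for position $j$ lies in the same cyclic gap of the other $n$ abscissae as $x_j$. In particular an outermost point may move to the other end of the reference, with the sign that alternation requires.
* A signed point whose abscissa is not in the reference is admissible for exactly one position. This is the position of one of its two cyclic neighbours, and those neighbours determine which.

**Case N (non-linear families, locally).** There is a list $Z$ of $n+1$ signed points $(z_i,s_i)$ with distinct abscissae and zero deficits. The function $\phi$ is of class $C^3$ near each $(z_i,\lambda^*)$. The matrix with rows
$$\bigl(1,\ s_i\nabla_\lambda\phi(z_i,\lambda^*)\bigr) \tag{2}$$
is non-singular, and the first row of its inverse is positive. That row consists of the numbers $s_i\sigma_i$ of Curtis and Powell, so these are their conditions, with the signs appropriate to a maximum of $\eta$.

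A reference now consists of points $(x_i,s_i)$ with $x_i\in S_i$, where $S_i$ is the part of $S$ in a sufficiently small closed ball about $z_i$. The implicit function theorem, with $x_i$ and $f(x_i)$ treated as independent parameters, gives a unique solution of (1) near $(\lambda^*,h^*)$, continuous in $X$. The start is any such reference. Since the algorithm sees only the disjoint sets $S_i$, we replace $S$ by their union and restrict $E$ accordingly. The $z_i$ need not be isolated in $E$.

## 5. The theorems

Let $\mathcal R$ be the set of references with $\eta\ge\eta(X_0)$. Constants may depend on $f$, $\phi$ and $\mathcal R$.

### Theorem 1

*For references $X=(P_0,\dots,P_n)$ and $X'$, put $v_i=e(P_i,\mu(X'))-\eta(X')$. Then there are weights $w_i>0$, with sum $1$, such that*
$$\eta(X)-\eta(X')=\sum w_iv_i . \tag{3}$$
*The set $\mathcal R$ is compact, and there are constants $w,K>0$ such that, for $X,X'\in\mathcal R$,*
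$$w_i\ge w,\qquad |\mu(X)-\mu(X')|\le K\max|v_i|. \tag{4}$$
*In particular, for $X\in\mathcal R$,*
$$G(X)=\sum w_i\,g(P_i),\qquad g(P_i)\le \frac{G(X)}w,\qquad|\mu(X)-\lambda^*|\le \frac KwG(X). \tag{5}$$

*Proof.* Let primes mark the quantities belonging to $X'$. By (1),
$$v_i=\eta-\eta'+s_i\{\phi(x_i,\mu)-\phi(x_i,\mu')\}.$$
Thus $v=J(\eta-\eta',\mu-\mu')$, where row $i$ of $J$ is
$$\Bigl(1,\ s_i\int_0^1\nabla_\lambda\phi\bigl(x_i,\mu'+t(\mu-\mu')\bigr)\,dt\Bigr).$$
We take $(w_i)$ to be the first row of $J^{-1}$. Its sum is $1$ because the first column of $J$ consists of ones.

In Case N the matrix $J$ is uniformly close to (2), which gives (3) and (4). Compactness follows from the continuity of $\eta$.

In Case H the matrix $J$ depends only on $X$. It is a standard consequence of the Haar condition that $J$ is non-singular and the $w_i$ are positive (Cheney, 1966). Also $\eta(X)=\sum w_ie(P_i,\lambda)$ for every $\lambda$. Suppose the abscissae of a sequence in $\mathcal R$ converged to at most $n$ distinct limits. Choosing $\lambda$ to interpolate $f$ at these limits would give $\eta\to0$, contrary to $\eta\ge\eta(X_0)>0$. Hence $\mathcal R$ is compact, and (4) follows by continuity.

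Finally, $X'=Z$ gives $v_i=-g(P_i)$. So $\eta\le h^*$ for every reference, $Z\in\mathcal R$, and (5) holds. ∎

We can now fix $\rho\in(0,1]$ with three properties.

* The abscissae of any reference in $\mathcal R$ are more than $\rho$ apart.
* Moving one of them within $S$ by at most $\rho$, and keeping its sign, gives a reference.
* $|e(x,\lambda^*)-e(y,\lambda^*)|<h^*$ whenever $|x-y|\le\rho$.

For $X\in\mathcal R$ let $\Delta(x)=\phi(x,\mu(X))-\phi(x,\lambda^*)$. By (5) and the smoothness of $\phi$, there is $M>0$ such that, for $x,y\in S$ with $|x-y|\le\rho$,
$$|\nabla\Delta(y)|\le MG(X),\qquad|\Delta(x)-\Delta(y)-\nabla\Delta(y)\cdot(x-y)|\le MG(X)|x-y|^2. \tag{6}$$

Call $P=(y,s)$ a *peak* for $X$ if $y$ maximizes $s\,e(x,\mu(X))$ over $x\in S$, $|x-y|\le\rho$. Let $P$ be such a peak, let $Q$ be a signed point with abscissa $x$ within $\rho$ of $y$, and let both deficits be at most $h^*/2$. The third property of $\rho$ forces $Q$ to have sign $s$. Since
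$$e(P,\mu(X))=h^*-g(P)-s\Delta(y),$$
the peak property gives $g(P)-g(Q)\le s\{\Delta(x)-\Delta(y)\}$. Therefore
$$g(P)-g(Q)\le MG(X)\{\xi\cdot(x-y)+|x-y|^2\}, \tag{7}$$
where $|\xi|\le1$ and $\xi$ does not depend on $Q$. Taking for $Q$ a nearest extremal point, we find that every peak of sufficiently small deficit satisfies
$$g(P)\le2MG(X)\operatorname{dist}(y,E). \tag{8}$$

### Theorem 2

*For Algorithm A in Case H or N, and for Algorithm B in Case H, a run which does not terminate has $G_k\downarrow0$ and $\mu_k\to\lambda^*$. The point $Y_k$ is a peak for $X_k$ in Algorithm A, and for $X_{k-1}$ in Algorithm B.*

*Proof.* For Algorithm B the peak property is immediate. By (3) the levelled error increases, and then by (4)
$$\eta_k-\eta_{k-1}\ge w\{h(\mu_{k-1})-\eta_{k-1}\}\ge wG_{k-1}.$$
This is the classical estimate
$$G_k\le(1-w)G_{k-1}. \tag{9}$$

In Algorithm A the maximum at each step is attained, because $\mathcal R$ is compact, and $\eta_k$ is non-decreasing. When $X_k$ is compared with $X_{k-1}$, at most one $v_i$ is non-zero. Hence
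$$|\mu_k-\mu_{k-1}|\le(K/w)(\eta_k-\eta_{k-1}),$$
and both $\mu_k$ and $\eta_k$ converge. If $Q$ is admissible for the position treated at step $k$, then substituting $Q$ for $Y_k$ cannot increase $\eta$. So (3) gives
$$e(Q,\mu_k)\le\eta_k. \tag{10}$$
In particular $Y_k$ is a peak for $X_k$.

We claim that each point $Q$ of $Z$ satisfies (10) for infinitely many $k$. In Case N it does so once in every sweep.

In Case H, (10) holds whenever the abscissa of $Q$ occurs in $X_k$, so suppose that from some stage onwards it does not occur. After any later stage, consider the first step that treats the position $j$ of a cyclic neighbour of $Q$. If $Q$ is admissible for $j$, we have (10). If not, then after the step position $j$ still holds a neighbour of $Q$, and $Q$ is still inadmissible for it. So $Q$ is now admissible for the position $j'$ of its other neighbour. Steps treating the remaining positions do not change these neighbours, and $j'$ is treated before $j$ is treated again. At that step (10) holds, and the claim follows.

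Thus $\lim\{e(Q,\mu_k)-\eta_k\}\le0$ for every $Q$ in $Z$. By (3) with $X=Z$ and $X'=X_k$, the number $G_k$ is a weighted mean of these differences, so $G_k\to0$. For both algorithms $\mu_k\to\lambda^*$ follows from (5). ∎

We define the *lag* $\nu$ as follows.

* For Algorithm A, $\nu=n$.
* For Algorithm B when $E$ has exactly $n+1$ points, $\nu=n+1$.
* For Algorithm B otherwise, $\nu=(n+1)N$, where $N$ is an integer with $(1-w)^N<w$.

### Theorem 3

*In a run covered by Theorem 2, for every large $k$ there is a signed point $Q_k$ which is a peak for some $X_i$, $i\ge k$, and satisfies*
$$\tfrac12G_{k+\nu}\le g(Q_k)\le G_k/w. \tag{11}$$

*Proof.* We take $Q_k=Y_l$, with $l\ge k$ for Algorithm A and $l>k$ for Algorithm B. By Theorem 2 and (5), only the first inequality needs proof.

In Algorithm A the reference $X_{k+n}$ consists of $Y_k,\dots,Y_{k+n}$, and $G_{k+n}$ is a weighted mean of their deficits. By (8), $\gamma_{k+n}=o(G_{k+n})$. So one of $\gamma_k,\dots,\gamma_{k+n-1}$ is at least $G_{k+n}$.

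Next consider Algorithm B with exactly $n+1$ extremal points. When $G_{i-1}$ is small, (5) and the separation of the abscissae show that each of $X_{i-1}$ and $X_i$ has one point close to each extremal point, with the corresponding sign. Hence the point $P=(x,s)$ discarded at step $i$ is close to $Y_i=(y,s)$. By (6),
$$G_{i-1}\le e(Y_i,\mu_{i-1})-e(P,\mu_{i-1})\le g(P)+2MG_{i-1}|x-y|.$$
Thus, whenever $G_{i-1}$ is small enough, the discarded point has
$$g(P)\ge\tfrac12G_{i-1}. \tag{12}$$
If one of the steps $k+1,\dots,k+n+1$ discards a point brought in by another of them, that point will serve. Otherwise $X_{k+n+1}$ consists of the $n+1$ new points, and one of them has deficit at least $G_{k+n+1}$.

In the remaining case, suppose that $\gamma_l<G_{k+\nu}$ for all $k<l\le k+\nu$. For $t=0,\dots,n+1$ choose a point of $X_{k+tN}$ with deficit at least $G_{k+tN}$. It is none of these $Y_l$, so it belongs to $X_k$. By (5) and (9) it belongs to no $X_i$ with $i\ge k+(t+1)N$. We have found $n+2$ distinct points in $X_k$, which is impossible. ∎

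### Theorem 4

*Consider a non-terminating run of Algorithm A in Case H or N, or of Algorithm B in Case H, and let $\nu$ be its lag.*

*(i) With no further assumption on the continuous function $f$,*
$$\sum_k\Bigl(\frac{G_{k+\nu}}{G_k}\Bigr)^{(d+1)/2}<\infty,\qquad\text{and hence}\qquad G_k^{\nu/k}=o\bigl(k^{-2/(d+1)}\bigr). \tag{13}$$

*(ii) If, for some $c>0$ and $p>1$,*
$$h^*-|e(x,\lambda^*)|\ge c\operatorname{dist}(x,E)^p\qquad(x\in S), \tag{14}$$
*then $G_{k+\nu}=O\bigl(G_k^{p/(p-1)}\bigr)$.*

*Proof.* Let $Q_k$ have abscissa $u_k$ and deficit $\beta_k>0$. Then $\beta_k\to0$, so $\operatorname{dist}(u_k,E)\to0$. For large $k$, (8) and (11) give
$$\tfrac12G_{k+\nu}\le\beta_k\le2MG_k\operatorname{dist}(u_k,E). \tag{15}$$
Under (14) the last member is at most $2MG_k(\beta_k/c)^{1/p}$. Solving for $\beta_k$ proves (ii).

For (i), note that (15) implies $\beta_{k+\nu}=o(G_{k+\nu})=o(\beta_k)$. Confine $k$ to one residue class modulo $\nu$, and to values so large that
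$$\beta_k\le h^*/2,\qquad\beta_{k+\nu}\le\beta_k/2,\qquad\omega_k:=\frac{\beta_k}{2MG_k}\le1.$$
If $l>k$ is in the same class and $u=u_l-u_k$, then (7) shows that
$$|u|>\rho\qquad\text{or}\qquad \xi_k\cdot u+|u|^2\ge\omega_k, \tag{16}$$
where $|\xi_k|\le1$ and $\xi_k$ is independent of $l$.

The set $\{u:\xi_k\cdot u+|u|^2<\omega_k\}$ is an open ball which contains the origin and lies in $|u|<2$. Contract it towards the origin by the factor $\rho/2$, and translate it by $u_k$. By (16), the resulting ball $D_k$ contains $u_k$ but no later $u_l$. Its centre $m_k$ and radius $R_k$ satisfy
$$R_k^2-|m_k-u_k|^2=\rho^2\omega_k/4. \tag{17}$$

Now define
$$\Omega_k=\{(m,R)\in\mathbb R^{d+1}:\ |m-u_k|<R<R_k-|m-m_k|\}.$$
If $(m,R)\in\Omega_k$, the ball with centre $m$ and radius $R$ contains $u_k$ and lies in $D_k$. So $k$ is the last index for which that ball contains $u_k$. The sets $\Omega_k$ are therefore disjoint, and they lie in a fixed bounded region.

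The set $\Omega_k$ is the intersection of two opposite cones with vertices $(u_k,0)$ and $(m_k,R_k)$. Translate the first vertex to the origin. By (17), a Lorentz transformation, which preserves volume and the form $R^2-|m|^2$, takes the second vertex to $(0,\tfrac12\rho\sqrt{\omega_k})$. Hence the volume of $\Omega_k$ is a fixed positive multiple of $\omega_k^{(d+1)/2}$. (For $d=1$ the set is simply a rectangle.)

It follows that $\sum\omega_k^{(d+1)/2}<\infty$ in each residue class. Since $G_{k+\nu}/G_k\le4M\omega_k$, the series in (13) converges.

Finally, if the tail of this series from $k_0$ onwards is at most $\varepsilon$, the inequality of the arithmetic and geometric means gives
$$(G_{k_0+t\nu}/G_{k_0})^{(d+1)/2}\le(\varepsilon/t)^t,\qquad t=1,2,\dots.$$
This applies in each residue class with $\varepsilon$ arbitrarily small, which proves the second assertion of (13). ∎

### Theorem 5

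*Let $n\ge3$, and consider approximation on $[-1,1]$ by polynomials of degree less than $n$. Take Algorithm A with $\nu=n$, or Algorithm B with $\nu=n+1$.*

*(i) For every summable sequence of positive numbers $r_k$, there are $f\in C^\infty$ and a start such that $G_{k+\nu}\ge r_kG_k>0$ for all large $k$.*

*(ii) For every $p>1$, there are a continuous $f$ satisfying (14), a start and $c'>0$ such that $G_{k+\nu}\ge c'G_k^{p/(p-1)}>0$ for all large $k$. If $p$ is an even integer, $f$ may be taken in $C^\infty$.*

*In both examples $E$ has exactly $n+1$ points and $\eta(X_0)>0$.*

*Proof.* Put $s_j=(-1)^j$. Given increasing abscissae $x_0,\dots,x_n$, let $V_i$ be the polynomial of degree less than $n$ with $V_i(x_l)=s_l$ for $l\ne i$. We first choose abscissae $-1<z_0<\dots<z_n<1$ for which
$$V_i'(z_j)\ne0\qquad\text{for all }i,j. \tag{18}$$
Each $V_i'(z_j)$ is a rational function of the abscissae, so it suffices to show that none vanishes identically. Since $n\ge3$, each sign occurs at least twice. Thus $V_j$ is not constant, and it does not depend on $z_j$, which settles $i=j$. For $i\ne j$, Lagrange's formula gives
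$$V_i'(z_j)=\sum_{l\ne i,j}\frac{s_l-s_j}{z_l-z_j}\prod_{t\ne i,j,l}\frac{z_j-z_t}{z_l-z_t}.$$
This has a pole at $z_l=z_j$ for any $l\ne i$ with $s_l=-s_j$.

Let $U_j=[z_j-\delta,z_j+\delta]$ be small disjoint intervals inside $(-1,1)$. Our functions will have $f(z_j)=s_j$ and $|f|<1$ elsewhere, so the best approximation is zero and $h^*=1$. For a reference with $x_j\in U_j$, signs $s_j$ and deficits $g_j$, the levelled polynomial is
$$\pi=\sum_i w_ig_iV_i. \tag{19}$$
Indeed $\sum_lw_ls_lV_j(x_l)=0$ gives $w_js_jV_j(x_j)=w_j-1$, and so $s_j\pi(x_j)=G-g_j$, as (1) requires. The weights of such references have a lower bound $w_0>0$.

We shall produce runs in which $X_k$ consists of $Y_{k-n},\dots,Y_k$, where
$$Y_k=(y_k,s_{j(k)}),\qquad y_k\in U_{j(k)},\qquad k\ge-n,$$
and the deficits $\gamma_k$ decrease. Then
$$w_0\gamma_{k-n}\le G_k\le\gamma_{k-n}. \tag{20}$$

For $k\ge1$, let $\psi_k$ be the polynomial (19) of $X_k$ for Algorithm A, and of $X_{k-1}$ for Algorithm B. In both cases the oldest point of that reference is $Y_{k-\nu}$. By (18), (19) and continuity, there are positive constants $\varepsilon_0,c_1,C_1$, valid for all small $\delta$, with the following property. If the other deficits of the reference are at most $\varepsilon_0\gamma_{k-\nu}$, then
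$$|\psi_k|,\ |\psi_k'|\le C_1\gamma_{k-\nu}\ \text{ on }[-1,1],\qquad|\psi_k'|\ge c_1\gamma_{k-\nu}\ \text{ on }U_{j(k)}. \tag{21}$$
Under the same condition, the sign of $\psi_k'$ on $U_{j(k)}$ depends only on $j(k)$, and for Algorithm B
$$s_i\psi_k>0\ \text{ on }U_i,\qquad i\ne j(k). \tag{22}$$
Fix $\delta$ so small that also $2\delta C_1\le1/8$.

*Construction for (i).* We prescribe the run and then fit $f$ to it. Take $0<\varepsilon\le\min(\varepsilon_0,1/8)$, read undefined terms $r_k$ as zero, and for $k>-n$ set
$$\gamma_k=\kappa_k\gamma_{k-1},\qquad\kappa_k^\nu=\min\Bigl\{\varepsilon^\nu,\ (k+n)^{-2}+w_0^{-1}\sum_{|i|\le\nu}r_{k+i}\Bigr\},\qquad\kappa_k>0.$$
The scale $\gamma_{-n}>0$ will be chosen last. Put $\theta_k=\gamma_k/\gamma_{k-\nu}$ for $k\ge1$, and $\theta_k=\varepsilon$ for $-n\le k\le0$.

For $k\ge1$, $\theta_k$ is the geometric mean of $\nu$ consecutive numbers $\kappa_l^\nu$. Hence $\sum\theta_k$ is finite and tends to zero with $\varepsilon$. Also $1/\theta_k=O(k^2)$, and $w_0\theta_{k+\nu-n}\ge r_k$ for large $k$. By (20), this last inequality proves (i) once the run has been realized.

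On $U_j$ use the coordinate $t$ given by $x=z_j+\tau_jt$. Here $\tau_j=\pm1$ is chosen so that $-s_j\psi_k$ increases with $t$ when $j(k)=j$. Put $\ell_k=\theta_k/c_1$, and place $y_k$ at
$$t_k=3\sum_{i\ge0}\ell_{k+i(n+1)}.$$
Fix $\varepsilon$ so small that every $t_k\le\delta/2$. The $y_k$ and $\gamma_k$ now determine the $\psi_k$ through (19).

For $k\ge1$ and $j=j(k)$, define on $[-\delta,\delta]$
$$T_k(t)=\gamma_k-s_j\{\psi_k(x)-\psi_k(y_k)\},\qquad H_k(t)=\frac{\gamma_k^2+T_k(t)^2}{2\gamma_k}.$$
For $k\le0$ put $H_k=\gamma_k$. By (21), $T_k$ is strictly increasing, and
$$T_k(t_k)=\gamma_k,\qquad T_k(t)<0\ \text{ for }t<t_k-\ell_k,\qquad|T_k|\le\gamma_{k-\nu}/4. \tag{23}$$
Further, $H_k\ge\gamma_k/2$ and $H_k(t_k)=\gamma_k$ for all $k$, while $H_k>T_k$ away from $t_k$ for $k\ge1$.

We join the $H_k$ with $j(k)=j$ into one function $F_j$ on $(0,\delta]$, as follows.

* The interval $[t_{k+n+1},t_k]$ has length $3\ell_k$. Let $F_j$ equal $H_{k+n+1}$ on its left third and $H_k$ on its right third.
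* On the middle third take a convex combination of the two, using a rescaled copy of a fixed $C^\infty$ step function.
* Beyond the largest $t_k$, continue the constant $H_k$ to $\delta/2$. Then pass in the same way to the constant $1/2$, reaching it before $\delta$.

Finally set $F_j(0)=0$ and $F_j(-t)=F_j(t)$.

The $\psi_k$ have bounded degree, so $H_k$ and each of its derivatives are $O(\gamma_{k-\nu}/\theta_k)$. The $i$th derivative of the rescaled step function is $O(\theta_k^{-i})$. Since $\gamma_k$ decreases at least geometrically and $1/\theta_k=O(k^2)$, the function $F_j$ and all its derivatives tend to zero at $t=0$. Thus $F_j\in C^\infty$.

The quantities $\gamma_k$, $\psi_k$ and $H_k$ are proportional to $\gamma_{-n}$, while the $t_k$ do not depend on it. Choose $\gamma_{-n}$ so small that $\gamma_k$, $|\psi_k|$ and $H_k$ never exceed $1/8$. Let $f=s_j(1-F_j)$ on $U_j$, and extend $f$ smoothly with $|f|\le1/2$ outside these intervals. Then $g(Y_k)=\gamma_k$ and $E=\{z_0,\dots,z_n\}$.

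We claim that, for $k\ge1$ and $j=j(k)$,
$$F_j(t)>T_k(t)\qquad(t\ne t_k). \tag{24}$$
For $t<t_k-\ell_k$ this follows from (23). For $t\ge t_k-\ell_k$, the value $F_j(t)$ is a convex combination of $H_k(t)$, the constant $1/2$, and values $H_l(t)$ with $l\le k-n-1\le k-\nu$. The first two exceed $T_k(t)$, and
$$H_l\ge\gamma_l/2\ge\gamma_{k-\nu}/2>T_k.$$
This proves (24), which says that $y_k$ is the unique maximizer of $s_j(f-\psi_k)$ on $U_j$.

The maximum is at least $3/4$. At every signed point not of the form $(x,s_i)$ with $x\in U_i$, the signed error of $\psi_k$ is at most $5/8$. It remains to consider the points $(x,s_i)$ with $x\in U_i$ and $i\ne j$.

In Algorithm A these are not admissible for position $j$. So every admissible $Q\ne Y_k$ has $e(Q,\mu_k)<\eta_k$, and by (3) $Y_k$ is the unique maximizer of $\eta$. In Algorithm B, (22) shows that their signed errors are less than $1\le h(\mu_{k-1})$, so $Y_k$ is the unique point of greatest error. Each algorithm therefore follows the prescribed run.

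*Construction for (ii).* Let $f=s_j(1-|x-z_j|^p)$ on $U_j$, extended smoothly with $|f|<1$ outside these intervals. Then (14) holds. Put $q=p/(p-1)$ and $L_k=\log(1/\gamma_k)$. Choose the initial points so that
$$L_k=\Lambda q^{k/\nu},\qquad-n\le k\le0,$$
with $\Lambda$ large. We take the constants in (5), (8) and (12) for the set of references with $\eta\ge1/2$, so that they are independent of $\Lambda$.

We show by induction that the run has the form described before (20), and that
$$|L_k-qL_{k-\nu}|\le C_2\qquad(k\ge1), \tag{25}$$
where $C_2$ depends only on $p$, $c_1$ and $C_1$.

Suppose this is true before step $k$. Dividing each earlier instance of (25), at index $l$, by $q^{l/\nu}$ and summing a geometric series gives
$$|L_l-\Lambda q^{l/\nu}|\le C_3q^{l/\nu}\qquad(l<k),$$
with $C_3$ independent of $k$ and $\Lambda$. For large $\Lambda$ it follows that $\gamma_l\le\varepsilon\gamma_{l-1}$ for $-n<l<k$, where now $\varepsilon=\min(\varepsilon_0,w_0/3)$.

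By (5) the new point has small deficit. It therefore lies in the interior of some $U_j$, has sign $s_j$, and replaces the point in that interval. For Algorithm B, (12) and (20) show that the oldest point is discarded, so $j=j(k)$. For Algorithm A we have $j=j(k)$ by definition, and for large $\Lambda$ the estimate (8) gives
$$\gamma_k\le\varepsilon G_k\le\varepsilon\max(\gamma_k,\gamma_{k-n}),$$
whence $\gamma_k\le\varepsilon\gamma_{k-n}$.

Thus (21) applies to both algorithms. Since $Y_k$ is a peak,
$$p|y_k-z_j|^{p-1}=|\psi_k'(y_k)|,\qquad\text{so}\qquad\gamma_k=\bigl(|\psi_k'(y_k)|/p\bigr)^q.$$
With (21) this proves (25) and completes the induction. Assertion (ii) follows from (25) and (20). ∎

## 6. Discussion of the results

Theorem 1 takes the place of the derivative formulae of Curtis and Powell. If $f$ is twice differentiable and the points of $Z$ are interior, each deficit is of second order in its own abscissa, and the weights are continuous. The first equation of (5) then gives a second-order expansion of $\eta$ without mixed terms, but the equation remains available when no derivatives exist. For Haar systems the weighted-mean identity, the compactness argument and the linear rate (9) are classical (Cheney, 1966; Powell, 1981).

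The earlier rates that we know of are of two kinds. For general continuous $f$ they are linear. For smooth $f$ with non-degenerate extrema they are quadratic: see Veidinger (1960) for simultaneous exchange, Powell (1981, Chapter 9) for Algorithm B, and Ivashchuk (2008, 2013) for unisolvent families. The case of Theorem 4(ii) with Algorithm B, $p=2$ and $n+1$ extremal points is essentially Powell's theorem, and (12) follows the idea of his analysis.

Theorem 4(i) replaces the linear rate by a factorial one for every continuous $f$. When $d=1$, it shows that $G_k\le\varepsilon$ is reached within
$$(\nu+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
exchanges, and by (5) the parameters are then within $O(\varepsilon)$ of $\lambda^*$. For the two lags covered by Theorem 5, the choice $r_k=1/(k\log^2k)$, $k\ge2$, shows that the constant $\nu$ cannot be reduced. Infinite differentiability of $f$ does not improve this worst case.

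In the smooth, non-degenerate setting, Theorem 4(ii) shows that Algorithm A squares its error in $n$ moves, one fewer than a sweep. Its order per sweep is thus at least $2^{1+1/n}$, and Theorem 5(ii) shows that this value is attained for every $n\ge3$. The same theorem with $p=4$ gives a smooth function for which the order per sweep is $(4/3)^{1+1/n}<2$. So the vanishing of the mixed derivatives does not by itself ensure quadratic convergence.

Factorial rates are known for Newton-like methods applied to a single concave equation. They underlie Radzik's (1992) analysis of fractional optimization. Wang, Chen and Xia (2027) prove summability of the error ratios for a scalar root-finding method, together with a matching factorial lower bound. Those arguments use the monotonicity of the slopes of one function. Here the points need not move monotonically, and the disjointness of the sets $\Omega_k$ is used instead.

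Our estimates are asymptotic, their constants depend on the problem, and they count exchanges rather than the work of each search. We have not shown that the exponent $(d+1)/2$ is best possible for $d>1$. Nor have we found the least lag for Algorithm B when there are more than $n+1$ extremal points.

## References

CHENEY, E. W. (1966). *Introduction to Approximation Theory*, McGraw-Hill, New York.

CURTIS, A. R., and POWELL, M. J. D. (1966). "On the convergence of exchange algorithms for calculating minimax approximations," *The Computer Journal*, Vol. 9, p. 78.

IVASHCHUK, YA. H. (2008). "Convergence estimates of the Remez algorithm for interpolation classes" (in Ukrainian), *Zb. Prats Inst. Mat. NAN Ukrainy*, Vol. 5, No. 1, p. 153.

IVASHCHUK, YA. H. (2013). "Convergence estimates of a Remez-type algorithm for interpolation classes" (in Ukrainian), *Zb. Prats Inst. Mat. NAN Ukrainy*, Vol. 10, No. 1, p. 126.

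POWELL, M. J. D. (1981). *Approximation Theory and Methods*, Cambridge University Press.

RADZIK, T. (1992). "Newton's method for fractional combinatorial optimization," *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, p. 659.

STIEFEL, E. L. (1959). "Numerical methods of Tchebycheff approximation," in *On Numerical Approximation*, edited by R. E. Langer, University of Wisconsin Press, p. 217.

VEIDINGER, L. (1960). "On the numerical determination of the best approximations in the Chebyshev sense," *Numer. Math.*, Vol. 2, p. 99.

WANG, J., CHEN, H., and XIA, Y. (2027). "Minimax-optimal root finding for monotone concave functions," arXiv:2612.46638.
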